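# Minimax rates for high-dimensional covariance regression without a sparsity restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse covariance regression describes how a $p\times p$ covariance matrix changes with $q$ subject-level covariates. When $s$ coefficients are nonzero and $r$ covariates are effective, Kim and Zhang (2025) bounded the squared error of a sparse group lasso estimator by a multiple of $s\log(pq)/n$, provided that $s\lesssim\sqrt{n/\log(pq)}$. We sharpen this bound and, for responses with bounded variances, remove the restriction on $s$ by adding a convex constraint that the model already implies. When $\log q\lesssim\sqrt n/\log^3n$, the new bound is
$$
\frac{s\log(erp^2/s)+\min(s,\rho r)\log(eq/r)}{n},
$$
where $\rho$ measures the dependence among products of responses. We prove a matching lower bound for every $\rho$ over a wide range of $s$. When the dependence is unrestricted, we determine the minimax $\ell_1$ and $\ell_2$ errors up to constants for all $s$ and $r$ whenever $\log(pq)\le n$. Tuning on a validation sample adapts to $s$, $r$ and $\rho$ at the cost of an iterated logarithm.

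## 1 Introduction

The covariance among a set of measurements often differs from one subject to another. In genetics, for example, a variant may alter the co-expression of two genes. Locating such variants requires relating a large covariance matrix to many covariates, usually with few subjects.

Several models have been developed for this purpose. Chiu et al. (1996) regressed the matrix logarithm on covariates, and Hoff and Niu (2012) let the covariance depend on them quadratically. Kim and Zhang (2025) proposed a linear model whose coefficients describe individual covariance entries, and fitted it by a sparse group lasso. Their Theorem 1 gives an $\ell_2$ error of order $\sqrt{s\log(pq)/n}$ and an $\ell_1$ error of order $s\sqrt{\log(pq)/n}$. It allows any dependence among the errors of a subject. However, it requires $s\lesssim\sqrt{n/\log(pq)}$, where $s$ counts nonzero coefficients over the entire network. The bound also does not improve when few covariates are effective, and its optimality was not established.

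Sharper rates are known in neighboring problems. For linear regression with independent errors, Lounici et al. (2011) quantified the benefit of group sparsity. Cai et al. (2022) and Li et al. (2023) gave upper and lower bounds under simultaneous group and element-wise sparsity. Zhang and Li (2022) obtained the squared error $\{s\log(ep)+r\log(eq/r)\}/n$ for Gaussian graphical regression on graphs of bounded degree. Kim and Zhang (2026) obtained the same rate for a Cholesky model with independent innovations. The last two results assume $s=o(n^{1/6})$. All of these works limit the dependence among the errors, whereas the products of responses in covariance regression can be strongly correlated. Without covariates, optimal rates for sparse covariance matrices are due to Cai and Zhou (2012).

We improve the theorem of Kim and Zhang (2025) in three ways. First, positive definiteness bounds the $\ell_1$ norm of the covariate effects on each covariance entry, and imposing this bound gives an estimator that needs no upper limit on $s$ or $r$ in terms of $n$. Second, we replace $\log(pq)$ by a smaller factor that reflects group sparsity and error dependence. The gain can be polynomial in $n$, and it also holds for the original estimator under a weaker condition than the original one. Third, we prove matching lower bounds. They show that the rate of the neighboring problems is unattainable under arbitrary dependence, and that group sparsity helps only when $s/r$ exceeds the dependence index $\rho$.

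Our proofs draw on several earlier ideas. Loh and Wainwright (2012) used an $\ell_1$ side constraint to absorb a defect in curvature. Foygel and Srebro (2011) applied the bound of Srebro et al. (2010) to $\ell_1$-regularized regression. Penalty levels below the largest noise coordinate were analyzed by Sun and Zhang (2013) and Bellec et al. (2018). Our testing lemma is a variant of the distance-based Fano inequality of Duchi and Wainwright (2013).

Section 2 recalls the model and Section 3 defines the estimators. Section 4 states the results, and Section 5 discusses what remains open. The proofs are in the Supplementary Materials, which follow the references.

## 2 Covariance Regression Models

Let $[d]=\{1,\ldots,d\}$ and $m=p(p+1)/2$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. For a symmetric matrix $A$, write $|A|=(A^2)^{1/2}$, and let $\operatorname{vech}(A)$ list its entries on and above the diagonal. The Frobenius and spectral norms are $\|A\|_F$ and $\|A\|_{\rm op}$. We assume throughout that $p\ge2$, $n\ge5$ and $\log(pq)\le n$.

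Subject $i\in[n]$ has covariates $x_i\in[-1,1]^q$ and a response $z_i\in\mathbb R^p$. As in Kim and Zhang (2025), the conditional mean is known and has been subtracted. The conditional covariance is $\Sigma^*(x_i)=B_0^*+\sum_{l=1}^qx_{il}B_l^*$, where the $B_l^*$ are symmetric. With $x_{i0}=1$, this gives
$$
z_{ij}z_{ik}=\sum_{l=0}^qx_{il}B^*_{l,jk}+\epsilon_{ijk},\qquad j\le k. \tag{1}
$$
We write $\epsilon_i=(\epsilon_{ijk})_{j\le k}\in\mathbb R^m$.

The *penalized entries* of an array $B=(B_0,\ldots,B_q)$ are $B_{0,jk}$ for $j<k$, and $B_{l,jk}$ for $l\in[q]$ and $j\le k$. Let $\|B\|_1$ and $\|B\|_2$ be the $\ell_1$ and $\ell_2$ norms of these entries. These are the norms used in the original theorem. We call $B$ *$(s,r)$-sparse* if at most $s$ penalized entries and at most $r$ of the matrices $B_1,\ldots,B_q$ are nonzero. Without loss of generality, $s$ and $r$ are integers with
$$
1\le r\le q,\qquad r\le s\le 2rm. \tag{2}
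$$

Kim and Zhang (2025) guarantee a positive definite covariance on $[-1,1]^q$ through the condition
$$
B_0-\sum_{l=1}^q|B_l|\succ0. \tag{3}
$$
The same condition limits the size of the coefficients.

**Lemma 1.** *If $B$ satisfies (3) and $\max_jB_{0,jj}\le K$, then*
$$
\max_{j\le k}\sum_{l=1}^q|B_{l,jk}|\le K,\qquad \|B\|_1\le2mK,\qquad \sum_{l=1}^q\|B_l\|_F\le pK .
$$

## 3 Estimation

Define the loss and the penalty by
$$
\mathcal L(B)=\frac1{2n}\sum_{i=1}^n\sum_{j\le k}\Big(z_{ij}z_{ik}-\sum_{l=0}^qx_{il}B_{l,jk}\Big)^2,\qquad
\mathcal P(B)=\lambda\|B\|_1+\lambda_g\sum_{l=1}^q\|\operatorname{vech}(B_l)\|_2 .
$$
Let $\widetilde B$ be any minimizer of $\mathcal L+\mathcal P$. This is the estimator analyzed by Kim and Zhang (2025). Lemma 1 suggests a second estimator,
$$
\widehat B\in\arg\min\Big\{\mathcal L(B)+\mathcal P(B):\ \sum_{l=1}^q|B_{l,jk}|\le K\ \text{ for all } j\le k\Big\}, \tag{4}
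$$
where $K$ is the scale parameter in the assumptions below. Problem (4) is a second-order cone program of polynomial size.

## 4 Theoretical Properties

We first bound the errors of both estimators. We then study optimality and the choice of tuning parameters.

### 4.1 Convergence rate

**Assumption 1.** The vectors $\tilde x_1,\ldots,\tilde x_n$ are i.i.d. with mean zero and covariance $\Theta\succeq\kappa I_q$, where $0<\kappa\le1$. The covariates are $x_i=\tilde x_i-n^{-1}\sum_{i'}\tilde x_{i'}$, and $|x_{il}|\le1$ almost surely.

**Assumption 2.** Model (1) holds and $B^*$ satisfies (3).

**Assumption 3.** Conditionally on the covariates, $\epsilon_1,\ldots,\epsilon_n$ are independent with mean zero, $\mathbb E\exp(|\epsilon_{ijk}|/K)\le2$, and $\operatorname{Cov}(\epsilon_i)\preceq\rho K^2I_m$ for some $\rho\in[1,m]$.

**Assumption 4.** $\max_jB^*_{0,jj}\le K$.

Since $y^2\le e^y-1$ for $y\ge0$, the exponential moment bound gives $\mathbb E\epsilon_{ijk}^2\le K^2$. The covariance bound therefore always holds with $\rho=m$. With this value, Assumptions 1–3 are those of Kim and Zhang (2025), with an equivalent definition of the sub-exponential norm. For Gaussian responses,
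$$
\operatorname{Var}(v^\top\epsilon_i)\le2\|\Sigma^*(x_i)\|_{\rm op}^2\|v\|_2^2, \tag{5}
$$
so a bounded spectrum gives a bounded $\rho$.

Assumption 4 is needed only for $\widehat B$. For Gaussian responses it follows from Assumption 3, because $2\Sigma^*_{jj}(x_i)^2=\mathbb E\epsilon_{ijj}^2\le K^2$ and $B_0^*$ is the average of the $\Sigma^*(x_i)$. For sub-Gaussian responses, both moment conditions hold when $K$ is a suitable multiple of the largest squared sub-Gaussian norm of a coordinate.

For $t\ge0$, define
$$
L_t=\log\frac{erp^2}{s}+\min\Big(1,\frac{\rho r}{s}\Big)\Big(\log\frac{eq}{r}+t\Big),\qquad L=L_0,
$$
$$
\tau_t=\min\Bigg\{\sqrt{\frac{\log(eq)+t}{n}},\ \frac{\{\log(eq)+t\}\log^3n}{n}\Bigg\},\qquad
\lambda_t=K\Big(\sqrt{L_t/n}+\tau_t\Big).
$$
By (2), $1/2\le\log(erp^2/s)\le L_t\le\log(e^2qp^2/s)+t$.

**Theorem 1.** *There are absolute constants $C_0\ge2$, $C$ and $c$ with the following property. Let Assumptions 1–3 hold and let $B^*$ be $(s,r)$-sparse. Take $1\le t\le n$, $\lambda\ge C_0\lambda_t$ and $\lambda_g=\lambda\sqrt{s/r}$. With probability at least $1-3e^{-t}$,*
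$$
\|B-B^*\|_2\le\frac{C\sqrt s\,\lambda}{\kappa}\qquad\text{and}\qquad\|B-B^*\|_1\le\frac{Cs\lambda}{\kappa} \tag{6}
$$
*in each of the following cases:*

*(a) $B=\widehat B$ and Assumption 4 holds, with no further condition on $s$ or $r$;*

*(b) $B=\widetilde B$ and $r\tau_t\le c\kappa$.*

When $t$ is of order $\log(pq)$, we have $\lambda_t\le CK\sqrt{\log(pq)/n}$ and $r\tau_t\le Cs\sqrt{\log(pq)/n}$. Part (b) therefore contains Theorem 1 of Kim and Zhang (2025), up to the values of the constants. Its condition involves $r$ instead of $s$, and it allows $r$ to be of order $n$ up to logarithmic factors.

For fixed $t$ and $\log(eq)\lesssim\sqrt n/\log^3n$, the term $\tau_t$ is absorbed by $\sqrt{L/n}$. Taking $\lambda=C_0\lambda_t$ then gives
$$
\|B-B^*\|_2^2\lesssim\frac{K^2}{\kappa^2}\cdot\frac{s\log(erp^2/s)+\min(s,\rho r)\log(eq/r)}{n}. \tag{7}
$$
For example, take Gaussian responses with bounded spectrum, $r=1$, and $s\asymp p\asymp\log q\asymp n^{1/4}$. The original theorem applies and bounds the squared error by $n^{-1/2}$, while (7) gives $n^{-3/4}\log n$.

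The $\ell_1$ bound and the triangle inequality also control every subject-level covariance matrix.

**Corollary 1.** *On the event (6), the matrix $\Sigma(x)=B_0+\sum_lx_lB_l$ satisfies $\sum_{j<k}|\Sigma_{jk}(x)-\Sigma^*_{jk}(x)|\le Cs\lambda/\kappa$ for all $x\in[-1,1]^q$.*

### 4.2 Minimax optimality

Fix $K$ and the distribution of the covariates. Let $\mathcal F(s,r,\rho)$ be the set of models that satisfy Assumptions 2–4 with an $(s,r)$-sparse $B^*$.

**Theorem 2.** *Let $1\le\rho\le m$ and $\nu\in\{1,2\}$, and suppose that*
$$
s^2\log(eqp^2/s)\le4\rho p^2n. \tag{8}
$$
*For every distribution of covariates in $[-1,1]^q$ and every estimator $B$, there is a Gaussian model in $\mathcal F(s,r,\rho)$ under which*
$$
\mathbb P\Big(\|B-B^*\|_\nu\ge cKs^{1/\nu}\sqrt{L/n}\Big)\ge\frac1{10}.
$$

Condition (8) extends the range $s\lesssim\sqrt{n/\log(pq)}$ by a factor of $p\sqrt\rho$. To combine the two theorems, let $\mathcal E_\nu(s,r,\rho)$ be the infimum of all $\varepsilon$ for which some estimator satisfies $\mathbb P(\|B-B^*\|_\nu>\varepsilon)\le1/20$ throughout $\mathcal F(s,r,\rho)$.

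**Theorem 3.** *Let Assumption 1 hold and let $\nu\in\{1,2\}$. The implied constants below depend only on $\kappa$ and, in (a), on $A$.*

*(a) If (8) holds and $\log(eq)\le A\sqrt n/\log^3n$, then $\mathcal E_\nu(s,r,\rho)\asymp Ks^{1/\nu}\sqrt{L/n}$.*

*(b) Put $s_*=p^2\sqrt{n/\log(e+q^2/n)}$ and $\bar s=\min(s,\lfloor s_*\rfloor)$. For all $s$ and $r$ satisfying (2),*
$$
\mathcal E_\nu(s,r,m)\asymp K\,\bar s^{1/\nu}\sqrt{\frac{\log(eqp^2/\bar s)}{n}} .
$$

*In both cases the estimator (4), suitably tuned, attains the rate.*

Part (b) settles the rate under the unrestricted dependence allowed by Kim and Zhang (2025), for responses with bounded variances. The rate does not involve $r$, so group sparsity brings no gain in the worst case. Once $s$ reaches $s_*$, the squared $\ell_2$ error stops growing and is of order $K^2p^2\sqrt{\log(e+q^2/n)/n}$. A similar transition is known for a single regression over the intersection of an $\ell_0$ ball and an $\ell_1$ ball (Rigollet and Tsybakov, 2011). Here it is caused by positive definiteness.

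### 4.3 Data-driven tuning

The tuning parameters in Theorem 1 depend on $s$, $r$ and $\rho$. Suppose that an independent copy of the sample is available for validation, and let $\mathcal L'$ be its loss. Compute (4) on the first sample for all pairs
$$
\lambda=2^iK/\sqrt n,\qquad \lambda_g=\lambda\sqrt{\min(2^j,2m)},
$$
where $i,j\ge0$ are integers and $2^i\le10C_0\sqrt{\log(pq)+t}$. Let $J$ be the number of distinct pairs. Put $\mu=C_1K\sqrt{(\log J+t)/n}$ for a sufficiently large absolute constant $C_1$. Let $\check B$ minimize $\mathcal L'(B)+\mu\|B\|_1$ among the $J$ candidates.

**Theorem 4.** *Let Assumptions 1–4 hold, let $B^*$ be $(s,r)$-sparse, and let $1\le t\le n$. With probability at least $1-4e^{-t}$,*
$$
\|\check B-B^*\|_2\le C\kappa^{-1}\sqrt s\,(\lambda_t+\mu).
$$

This procedure uses none of $s$, $r$, $\rho$ and $\kappa$. For fixed $t$ we have $\log J\lesssim\log\log(e^2pq)$. The $\ell_2$ rate of Theorem 1 is therefore retained whenever $s/r\le p^2/\log(pq)$.

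## 5 Discussion

The two terms in (7) have separate meanings. The first is the cost of locating and estimating the nonzero entries once the effective covariates are known. The second is the cost of finding those covariates. It grows with $\rho$ because many products of responses can move together and then carry the information of only one.

For $\rho<m$, we have not determined the minimax rate outside the range (8). We also do not know whether the term $\tau_t$ is necessary for small $\rho$ when $\log q$ exceeds $\sqrt n/\log^3n$. Neither question affects Theorem 3(b). Like the original theorem, our results treat the mean as known and exclude the diagonal of $B_0$ from the loss.

## Supplementary Materials

### S1 Preliminaries and proof of Lemma 1

Besides the Hoeffding and bounded differences inequalities, we use three published results.

**(F1) Bernstein's inequality** (Vershynin, 2018, Theorem 2.8.1). Let $\xi_1,\ldots,\xi_n$ be independent and centered, with $\mathbb E\exp(|\xi_i|/K)\le2$. Their average exceeds $CK(\sqrt{u/n}+u/n)$ in absolute value with probability at most $2e^{-u}$. Consequently, its $L^\gamma$ norm is at most $CK(\sqrt{\gamma/n}+\gamma/n)$ for $\gamma\ge2$.

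**(F2) Talagrand's inequality** (Massart, 2000). Let $\|y\|=\max_{v\in V}v^\top y$ be a norm on $\mathbb R^m$. Let $Y$ be a sum of independent centered vectors, each of norm at most $b$. With probability at least $1-e^{-u}$,
$$
\|Y\|\le2\mathbb E\|Y\|+C\Big\{u\max_{v\in V}\operatorname{Var}(v^\top Y)\Big\}^{1/2}+Cbu .
$$

**(F3) A uniform bound for the squared loss** (Srebro et al., 2010, Theorem 1). Let $\xi_1,\ldots,\xi_n$ be i.i.d. Let $\mathcal H$ be a class of functions bounded by 2 in absolute value, whose Rademacher complexity on every set of $n$ points is at most $\mathcal R_n$. With probability at least $1-e^{-t}$, every $f\in\mathcal H$ satisfies
$$
\mathbb Ef(\xi_1)^2\le\frac2n\sum_if(\xi_i)^2+C\big(\mathcal R_n^2\log^3n+t/n\big).
$$

Index the pairs $j\le k$ by $\alpha\in[m]$. Given $B$, let $\Delta$ be $B-B^*$ with the unpenalized entries set to zero, arranged as a $(q+1)\times m$ matrix with rows $\Delta_0,\ldots,\Delta_q$. Put $\Delta^\alpha=(\Delta_{1\alpha},\ldots,\Delta_{q\alpha})^\top$ and
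$$
G_l=\frac1n\sum_ix_{il}\epsilon_i,\qquad Q(\Delta)=\|\Delta_0\|_2^2+\sum_\alpha(\Delta^\alpha)^\top\Theta\Delta^\alpha\ \ge\ \kappa\|\Delta\|_2^2 .
$$
Write $\langle G,\Delta\rangle=\sum_{l=0}^qG_l^\top\Delta_l$. Define $\widehat Q$ like $Q$, with $\widehat\Theta=n^{-1}\sum_ix_ix_i^\top$ in place of $\Theta$. Because $\sum_ix_i=0$,
$$
\mathcal L(B)=\tfrac12\widehat Q(\Delta)-\langle G,\Delta\rangle+F(\operatorname{diag}B_0), \tag{S1}
$$
where the last term does not depend on the penalized entries of $B$. Its minimizer is $B_{0,jj}=n^{-1}\sum_iz_{ij}^2$, whatever the tuning parameters.

Finally, $\mathbb E(x_i\mid\tilde x_i)=(1-1/n)\tilde x_i$, so Assumption 1 implies $\|\tilde x_i\|_\infty\le2$.

**Proof of Lemma 1.** The spectral decomposition of $B_l$ gives $2|B_{l,jk}|\le|B_l|_{jj}+|B_l|_{kk}$. Summing over $l$ and using (3) proves the first claim. The second follows because also $|B_{0,jk}|\le K$. For the third, $\sum_l\|B_l\|_F\le\sum_l\operatorname{tr}|B_l|\le\operatorname{tr}B_0\le pK$. ∎

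### S2 Bounds for the design and the noise

**Lemma 2.** *Under Assumption 1, for $1\le t\le n$, there is an event of probability at least $1-2e^{-t}$ on which*
$$
\widehat Q(\Delta)\ge\tfrac12Q(\Delta)-C_2\tau_t\sum_\alpha\|\Delta^\alpha\|_1^2\qquad\text{for all }\Delta,
$$
*where $C_2$ is an absolute constant.*

**Proof.** Write $\widehat\Theta=\widetilde\Theta-\bar x\bar x^\top$, where $\widetilde\Theta=n^{-1}\sum_i\tilde x_i\tilde x_i^\top$ and $\bar x=n^{-1}\sum_i\tilde x_i$. Put $\delta=\{\log(eq)+t\}/n$, so that $\delta\le3$ and $\delta\le C\tau_t$.

By Hoeffding's inequality, with probability at least $1-e^{-t}$, all entries of $\widetilde\Theta-\Theta$ and $\bar x$ are at most $C\sqrt\delta$ in absolute value. For $\|v\|_1\le1$, this gives $(\bar x^\top v)^2\le C\tau_t$ and $v^\top\widetilde\Theta v\ge v^\top\Theta v-C\sqrt\delta$.

The functions $x\mapsto v^\top x$ on $[-2,2]^q$ with $\|v\|_1\le1$ have $\mathcal R_n\le2\sqrt{2\log(2q)/n}$. By (F3), with probability at least $1-e^{-t}$, all such $v$ satisfy $v^\top\widetilde\Theta v\ge\frac12v^\top\Theta v-C\delta\log^3n$.

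Taking the better of the two bounds and rescaling yields $v^\top\widehat\Theta v\ge\frac12v^\top\Theta v-C_2\tau_t\|v\|_1^2$ for all $v$. Apply this to each $\Delta^\alpha$. ∎

**Lemma 3.** *Let Assumption 3 hold, and take $t,\lambda,\lambda_g$ as in Theorem 1 with $C_0$ sufficiently large. Conditionally on the covariates, with probability at least $1-e^{-t}$,*
$$
\langle G,\Delta\rangle\le\tfrac14\mathcal P(\Delta)+\tfrac12\lambda\sqrt s\,\|\Delta\|_2\qquad\text{for all }\Delta .
$$

**Proof.** Set
$$
d=\min(m,\lfloor s/r\rfloor),\quad h=\log(em/d),\quad u=2\{\log(eq/r)+t\},\quad\theta=\lambda/4 .
$$
Then $s/(2r)\le d\le s/r$, $1\le h\le2L_t$ and $h+u\le Cn$.

For $y\in\mathbb R^m$, let $\|y\|_{(d)}$ be the root mean square of its $d$ largest absolute entries. This is the maximum of $d^{-1/2}v^\top y$ over unit vectors $v$ with at most $d$ nonzero entries. For $\gamma\ge2$ we have $\|y\|_{(d)}^\gamma\le d^{-1}\sum_\alpha|y_\alpha|^\gamma$. Hence every random vector $Y$ satisfies
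$$
\big(\mathbb E\|Y\|_{(d)}^\gamma\big)^{1/\gamma}\le e\max_\alpha\big(\mathbb E|Y_\alpha|^\gamma\big)^{1/\gamma},\qquad\gamma\ge2h. \tag{S2}
$$

*Step 1: a bound that ignores dependence.* Fix $l\in\{0,\ldots,q\}$. By (F1) and (S2) with $\gamma=2h$, we have $\mathbb E\|G_l\|_{(d)}\le CK\sqrt{h/n}$. Taking $\gamma=2h+u$ and applying Markov's inequality gives, with probability at least $1-e^{-u}$,
$$
\|G_l\|_{(d)}\le CK\big(\sqrt{h/n}+\sqrt{u/n}\big). \tag{S3}
$$

*Step 2: a bound that uses $\rho$.* Let $S_y$ denote entrywise soft thresholding at $y$. Put $\epsilon_i''=S_{K\log n}(\epsilon_i)$ and $\epsilon_i'=\epsilon_i-\epsilon_i''$. Centering both parts gives a decomposition $G_l=G_l'+G_l''$. Since $\mathbb P(|\epsilon''_{i\alpha}|>y)\le2n^{-1}e^{-y/K}$, integration yields
$$
\mathbb E(\epsilon''_{i\alpha})^2\le4K^2/n,\qquad \mathbb E\exp\Big(\sum_i\frac{|\epsilon''_{i\alpha}|}{2K}\Big)\le(1+2/n)^n\le e^2 .
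$$
Thus the $L^\gamma$ norm of $G''_{l\alpha}$ is at most $CK\gamma/n$. As in Step 1, $\mathbb E\|G_l''\|_{(d)}\le CKh/n$, and $\|G_l''\|_{(d)}\le CK(h+u)/n$ with probability at least $1-e^{-u}$.

It follows that $\mathbb E\|G_l'\|_{(d)}\le CK\sqrt{h/n}$. Each summand of $G_l'$ has $\|\cdot\|_{(d)}$ norm at most $2K(\log n)/n$. For a unit vector $v$ with at most $d$ nonzero entries,
$$
\operatorname{Var}(v^\top\epsilon_i')\le2\operatorname{Var}(v^\top\epsilon_i)+2\operatorname{Var}(v^\top\epsilon_i'')\le2\rho K^2+8dK^2/n .
$$
Apply (F2) to $G_l'$ and add the bound for $G_l''$. With probability at least $1-2e^{-u}$,
$$
\|G_l\|_{(d)}\le CK\Big(\sqrt{\frac hn}+\sqrt{\frac{\rho u}{dn}}+\frac{u\log n}{n}\Big). \tag{S4}
$$
The smaller of the right sides of (S3) and (S4) is at most
$$
CK\Big[\sqrt{h/n}+\sqrt{\min(1,\rho/d)\,u/n}+\min\big\{\sqrt{u/n},\ u(\log n)/n\big\}\Big]\le C\lambda_t .
$$
For large $C_0$, we conclude that $\mathbb P(\|G_l\|_{(d)}>\theta)\le2e^{-u}$.

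*Step 3: rows that exceed the threshold.* Put $W_l=\|S_\theta(G_l)\|_2$. If $\|G_l\|_{(d)}\le\theta$, only the $d$ largest entries can survive thresholding, so $W_l\le\theta\sqrt d$. The remaining rows contribute
$$
R^2=\sum_{l=0}^qW_l^2\,\mathbf 1\{\|G_l\|_{(d)}>\theta\}.
$$
For large $C_0$, (F1) bounds the $L^{4h}$ norm of $G_{l\alpha}$ by $\theta/e$. Therefore
$$
\mathbb E\,S_\theta(G_{l\alpha})^4\le\theta^4\,\mathbb E(|G_{l\alpha}|/\theta)^{4h}\le\theta^4e^{-4h}.
$$
Minkowski's inequality gives $(\mathbb EW_l^4)^{1/2}\le m\theta^2e^{-2h}\le d\theta^2/e^2$. By the Cauchy–Schwarz inequality and Step 2,
$$
\mathbb ER^2\le(q+1)\,\frac{d\theta^2}{e^2}\cdot\frac{\sqrt2\,r}{eq}\,e^{-t}\le s\theta^2e^{-t}.
$$
Hence $R\le\theta\sqrt s$ with probability at least $1-e^{-t}$. On this event,
$$
\langle G,\Delta\rangle\le\theta\|\Delta\|_1+\sum_{l=0}^qW_l\|\Delta_l\|_2
\le\theta\|\Delta\|_1+\theta\sqrt d\sum_{l=1}^q\|\Delta_l\|_2+(\theta\sqrt d+R)\|\Delta\|_2 .
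$$
The claim follows from $d\le s/r$. ∎

### S3 Proof of Theorem 1

We work on the events of Lemmas 2 and 3. Let $B^\circ$ be any $(s,r)$-sparse array. Split each norm in $\mathcal P$ over the support of $B^\circ$ and its complement. Since $\lambda_g\sqrt r=\lambda\sqrt s$, this gives
$$
\mathcal P(B^\circ)-\mathcal P(B^\circ+\Delta)\le4\lambda\sqrt s\,\|\Delta\|_2-\mathcal P(\Delta).
$$
Replacing $B^\circ$ by $B^*$ increases the left side by at most $2\mathcal P(B^*-B^\circ)$.

In case (a), $B^*$ is feasible for (4) by Lemma 1. In both cases, therefore, the objective at the estimator is no larger than at $B^*$. By (S1) and Lemma 3, the error $\Delta$ satisfies
$$
\tfrac12\widehat Q(\Delta)+\tfrac34\mathcal P(\Delta)\le\tfrac92\lambda\sqrt s\,\|\Delta\|_2+2\mathcal P(B^*-B^\circ). \tag{S5}
$$

*Case (a).* Both $\widehat B$ and $B^*$ are feasible, so $\|\Delta^\alpha\|_1\le2K$ and $\sum_\alpha\|\Delta^\alpha\|_1^2\le2K\|\Delta\|_1$. If $C_0\ge4C_2$, Lemma 2 gives $\widehat Q(\Delta)\ge\frac12Q(\Delta)-\frac12\mathcal P(\Delta)$. Then (S5) implies
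$$
\tfrac14Q(\Delta)+\tfrac12\mathcal P(\Delta)\le\tfrac92\lambda\sqrt{sQ(\Delta)/\kappa}+2\mathcal P(B^*-B^\circ),
$$
and hence
$$
Q(\Delta)+\mathcal P(\Delta)\le C\big\{s\lambda^2/\kappa+\mathcal P(B^*-B^\circ)\big\}. \tag{S6}
$$
The derivation of (S6) did not use the sparsity of $B^*$. To obtain (6), take $B^\circ=B^*$ and use $Q(\Delta)\ge\kappa\|\Delta\|_2^2$ and $\mathcal P(\Delta)\ge\lambda\|\Delta\|_1$.

*Case (b).* Take $B^\circ=B^*$. Since $\widehat Q\ge0$, (S5) gives $\sum_{l\ge1}\|\Delta_l\|_2\le6\sqrt r\|\Delta\|_2$. By Minkowski's inequality,
$$
\sum_\alpha\|\Delta^\alpha\|_1^2\le\Big(\sum_{l\ge1}\|\Delta_l\|_2\Big)^2\le36rQ(\Delta)/\kappa .
$$
If $r\tau_t\le\kappa/(144C_2)$, Lemma 2 gives $\widehat Q(\Delta)\ge Q(\Delta)/4$. Substituting in (S5) yields $Q(\Delta)+\mathcal P(\Delta)\le Cs\lambda^2/\kappa$, and (6) follows. ∎

### S4 Proof of Theorem 2

**Lemma 4.** *Let $\Omega$ be a set of at least $(2\sqrt w)^M$ words of length $M\ge1$ over an alphabet of size $2w\ge2$. Let $\omega$ be uniform on $\Omega$, and let the data have law $P_\omega$. Suppose that $\mathbb E\,\mathrm{KL}(P_\omega,P_0)\le M\log(2w)/60$ for some law $P_0$. Then any estimate of $\omega$ has more than $M/20$ wrong letters with probability at least $1/10$.*

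**Proof.** A Hamming ball of radius $M/20$ contains at most $(20e)^{M/20}(2w)^{M/20}$ words. Since $(20e)^{1/20}<\sqrt2$, it covers at most a fraction $e^{-H}$ of $\Omega$, where $H=0.45M\log(2w)\ge0.31$.

Let $\pi$ be the probability of at most $M/20$ errors. If the data were drawn from $P_0$ independently of $\omega$, this probability would be at most $e^{-H}$. The Donsker–Varadhan inequality, applied to $H$ times the indicator of the event, gives
$$
H\pi\le H/27+\log\{1+(e^H-1)e^{-H}\}\le H/27+1-e^{-H}.
$$
For $H\ge0.31$ we have $(1-e^{-H})/H\le0.86$, so $\pi\le0.9$. ∎

We build two families of models. Family I varies the locations of the nonzero entries, and Family II varies the effective covariates.

*Step 1: a reduction.* If $r>\lceil s/\rho\rceil$, replace $r$ by $\lceil s/\rho\rceil$. This shrinks the class, preserves (2), and leaves $L=\log(e^2qp^2/s)$ unchanged. We may therefore assume that $\rho_1=\min(\rho,s/r)$ is at least $\min(\rho,s)/2$.

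We have $L\le3\log(eqp^2/s)\le Cn$. Also $s^2L\le C\rho_1p^2n$. This follows from (8) when $\rho\le s$, and from $s\le p^2$ when $s<\rho$. Consequently,
$$
1+\frac{s}{p\sqrt{\rho_1}}\le C\sqrt{n/L}. \tag{S7}
$$

*Step 2: dimensions.* Let $\lfloor y\rfloor_2$ be the largest power of two not exceeding $\max(y,1)$. Put
$$
p_0=\lfloor p/2\rfloor_2,\qquad d_0=\min\{p_0^2,\lfloor s/(2r)\rfloor_2\},\qquad b_0=\big\lfloor\sqrt{\min(\rho,d_0)}\big\rfloor_2 .
$$
Then $d_0\asymp s/r$, $d_0\le s/r$ and $b_0^2\asymp\rho_1$. We will use $2g$ blocks of $b$ responses each. Writing $D=d_0/b^2$ and $N=rD$, we choose

- in Family I, $b=\min\{b_0,\lfloor rd_0/p_0\rfloor_2\}$ and $g=p_0/b$;
- in Family II, $b=b_0$ and $g=\min\{p_0/b,\lfloor N\rfloor_2\}$.

In both families $b$, $g$ and $D$ are powers of two, with $b^2\le\rho$, $2gb\le p$ and $1\le D\le g^2$. If $b>1$, then $g\le N$ and $rd_0\le s/2$. Moreover $N/g\le\max\{2,rd_0/(b_0p_0)\}$, so (S7) gives
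$$
\lceil N/g\rceil\le C\sqrt{n/L}. \tag{S8}
$$

*Step 3: patterns.* We form $g\times g$ matrices $\Pi_1,\ldots,\Pi_r$ from signed permutation matrices of order $w_1=\min(g,g^2/D)$. Each pattern has $D$ nonzero entries.

- If $D\ge g$, each $\Pi_v$ is a $(D/g)\times(D/g)$ array of such matrices.
- If $D<g$, take $\lceil N/g\rceil$ such matrices and cut each into bands of $D$ consecutive rows. The first $r$ bands, kept in position and padded with zero rows, are the patterns.

Write $\bar\Pi=\begin{pmatrix}0&\Pi\\\Pi^\top&0\end{pmatrix}$. In the first case, $\|\bar\Pi_v\|_{\rm op}\le D/g$. In the second, $|\bar\Pi_v|$ is a coordinate projection, and bands of the same permutation matrix give projections on disjoint coordinates. In both cases,
$$
\sum_{v=1}^r|\bar\Pi_v|\preceq\lceil N/g\rceil I_{2g}. \tag{S9}
$$

*Step 4: models.* Let the columns of $U\in\{0,1\}^{p\times2g}$ be the indicators of disjoint blocks of size $b$, and put $\sigma^2=K/20$. Given patterns and distinct covariates $l_1,\ldots,l_r$, let the responses be conditionally independent centered Gaussian vectors with covariance
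$$
\Sigma^*(x)=\sigma^2\big[I_p+U\{I_{2g}+T(x)\}U^\top\big],\qquad T(x)=a\sum_{v=1}^rx_{l_v}\bar\Pi_v .
$$
For a small absolute constant $c_1$, the amplitude is
$$
a^2=\frac{c_1}{n}\log\frac{erp^2}{s}\ \ \text{in Family I},\qquad a^2=\frac{c_1}{nD}\log\frac{eq}{r}\ \ \text{in Family II}.
$$
In Family II, $1/D\asymp\min(1,\rho r/s)$. The larger of the two values of $a^2$ is therefore of order $c_1L/n$. By (S8), we can choose $c_1$ so that $a\lceil N/g\rceil\le1/2$ in both families. Then (S9) gives $\|T(x)\|_{\rm op}\le1/2$ on $[-1,1]^q$.

We check that these models belong to $\mathcal F(s,r,\rho)$.

- Since $U/\sqrt b$ has orthonormal columns, $|U\bar\Pi_vU^\top|=U|\bar\Pi_v|U^\top$. Thus (S9) implies (3).
- Every response has variance at most $K/10$, which gives Assumption 4.
- From $|\epsilon_{ijk}|\le(z_{ij}^2+z_{ik}^2)/2+K/10$, we get $\mathbb E\exp(|\epsilon_{ijk}|/K)\le e^{0.1}(0.8)^{-1/2}<2$. Also $\|\Sigma^*(x)\|_{\rm op}\le Kb/8$, so (5) and $b^2\le\rho$ give the covariance bound in Assumption 3.
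- The number of nonzero penalized entries is $gb(b-1)+Nb^2$. It equals $rd_0\le s$ if $b=1$, and it is at most $2rd_0\le s$ if $b>1$.

*Step 5: words.* In Family I, fix $l_v=v$ and let the patterns vary. One letter records the sign and position of the nonzero entry in one used row of one permutation matrix. Thus $M=N$ and $w=w_1$. The first $k$ rows of a signed permutation matrix can be chosen in
$$
2^kw!/(w-k)!\ge2^k(w!)^{k/w}\ge(2\sqrt w)^k
$$
ways, so there are enough words for Lemma 4. Since $w\ge g/\sqrt D=p_0/\sqrt{d_0}\ge1$, we have $\log(2w)\ge c\log(erp^2/s)$.

In Family II, fix the patterns up to sign. Fix also $r$ disjoint sets of $w=\lfloor q/r\rfloor$ covariates. The $v$th letter records the sign of $\Pi_v$ and the choice of $l_v$ in the $v$th set. Thus $M=r$, all $(2w)^M$ words occur, and $\log(2w)\ge c\log(eq/r)$.

*Step 6: information.* Let $P_0$ be the model with $a=0$. The response can be generated as $\sigma(Uf+\xi)$, where $f\sim\mathcal N(0,I_{2g}+T(x))$ and $\xi\sim\mathcal N(0,I_p)$ are independent. By data processing, and because $y-\log(1+y)\le y^2$ for $|y|\le1/2$, subject $i$ contributes at most $\|T(x_i)\|_F^2/2$ to $\mathrm{KL}(P_\omega,P_0)$.

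Under a uniform word, the signs are independent and symmetric given the positions. The cross terms in $\|T(x_i)\|_F^2$ therefore average to zero. For any covariates in $[-1,1]^q$, this gives
$$
\mathbb E\,\mathrm{KL}(P_\omega,P_0)\le nNa^2 .
$$
For small $c_1$, the right side is at most $M\log(2w)/60$ in both families.

*Step 7: conclusion.* The $M$ letters govern disjoint sets of penalized entries. Changing a letter changes at least $Nb^2/M$ entries of its set by at least $\sigma^2a$ each. Given an estimator $B$, decode each letter by the nearest value in $\ell_\nu$ distance on its set. A wrong letter contributes at least $(Nb^2/M)(\sigma^2a/2)^\nu$ to $\|B-B^*\|_\nu^\nu$. By Lemma 4, with probability at least $1/10$ under a uniform word,
$$
\|B-B^*\|_\nu^\nu\ge\frac{Nb^2}{20}\Big(\frac{\sigma^2a}{2}\Big)^\nu .
$$
The same then holds for at least one word. Since $Nb^2=rd_0\asymp s$, the family with the larger amplitude proves the theorem. ∎

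### S5 Proof of Theorem 3

We use $t=5$, for which $3e^{-t}<1/20$ and $L_5\le11L$.

For (a), the hypothesis gives $\tau_5\le6A/\sqrt n$. The claim follows from Theorem 1(a) with $\lambda=C_0\lambda_5$ and from Theorem 2.

For (b), put $\Lambda=\log(e+q^2/n)$, $\bar r=\min(r,\bar s)$ and $\bar L=\log(eqp^2/\bar s)$. Since $1\le\Lambda\le2n$, we have $2\le s_*\le p^2\sqrt n$. The pair $(\bar s,\bar r)$ satisfies (2), and with $\rho=m$ its value of $L$ is of order $\bar L$. Furthermore,
$$
\bar L\ge\max\{1/2,\ \log(eq/\sqrt n)\}\ge c\Lambda. \tag{S10}
$$

*Lower bound.* Write $\bar s=ys_*$ with $0<y\le1$. Then
$$
\bar L=1+\tfrac12\log(\Lambda q^2/n)+\log(1/y)\le\tfrac32\Lambda+\log(1/y).
$$
Hence $\bar s^2\bar L\le2\Lambda s_*^2=2p^4n\le4mp^2n$, which is (8). Apply Theorem 2 to the subclass $\mathcal F(\bar s,\bar r,m)$.

*Upper bound.* If $q\le n$, then $\tau_5\le C(\log^4n)/n\le C/\sqrt n$. If $q>n$, then (S10) gives $\bar L\ge\frac12\log(eq)$. In either case $\tau_5\le C\sqrt{\bar L/n}$. Tune (4) for the pair $(\bar s,\bar r)$, with $\lambda=C_0\lambda_5\asymp K\sqrt{\bar L/n}$.

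If $\bar s=s$, Theorem 1(a) applies directly. Otherwise $\bar s\ge s_*/2$, and (S10) gives $\bar s\lambda\ge cKp^2$. Since $\lambda_g\le\lambda\sqrt{2m}$, Lemma 1 yields
$$
\mathcal P(B^*)\le\lambda K(2m+p\sqrt{2m})\le3\lambda Kp^2\le C\bar s\lambda^2 .
$$
Now (S6) with $B^\circ=0$ gives $Q(\Delta)+\mathcal P(\Delta)\le C\bar s\lambda^2/\kappa$. Thus (6) holds with $\bar s$ in place of $s$. ∎

### S6 Proof of Theorem 4

The grid contains a ratio for which $s'=r(\lambda_g/\lambda)^2$ lies in $[s,2s]$ and satisfies (2). It also contains a level $\lambda\in[C_0\lambda_t,2C_0\lambda_t]$, because
$$
K/\sqrt n\le C_0\lambda_t\le5C_0K\sqrt{\{\log(pq)+t\}/n}.
$$
Since $L_t$ decreases in $s$, (S6) applies to this candidate with the pair $(s',r)$. With probability at least $1-3e^{-t}$, its error $\Delta^\dagger$ satisfies
$$
Q(\Delta^\dagger)\le Cs\lambda_t^2/\kappa,\qquad\|\Delta^\dagger\|_1\le Cs\lambda_t/\kappa. \tag{S11}
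$$

Condition on the first sample and fix a candidate with error $\Delta$. In this section, primes refer to the validation sample. By convexity, the summands $\xi_i=\sum_{l,\alpha}x'_{il}\Delta_{l\alpha}\epsilon'_{i\alpha}$ satisfy the hypothesis of (F1) with scale $K\|\Delta\|_1$, given the validation covariates. Their average is $\langle G',\Delta\rangle$. Next,
$$
\widehat Q'(\Delta)=\|\Delta_0\|_2^2+\frac1{2n^2}\sum_{i,j=1}^n\sum_\alpha\big\{(\tilde x_i'-\tilde x_j')^\top\Delta^\alpha\big\}^2 .
$$
Its mean $\bar Q(\Delta)$ lies between $Q(\Delta)/2$ and $Q(\Delta)$. Since $\|\Delta^\alpha\|_1\le2K$, each sum over $\alpha$ lies in $[0,32K\|\Delta\|_1]$. Changing one $\tilde x_i'$ therefore changes $\widehat Q'(\Delta)$ by at most $32K\|\Delta\|_1/n$.

Apply (F1) and the bounded differences inequality at level $u=\log(4J)+t\le Cn$, and take a union bound. For large $C_1$, with probability at least $1-e^{-t}$, every candidate satisfies
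$$
\Big|\tfrac12\widehat Q'(\Delta)-\langle G',\Delta\rangle-\tfrac12\bar Q(\Delta)\Big|\le\mu\|\Delta\|_1 .
$$

All candidates have the same diagonal of $B_0$. By (S1) and the selection rule, the error $\check\Delta$ of $\check B$ satisfies
$$
\tfrac14Q(\check\Delta)-\mu\|\check\Delta\|_1+\mu\big(\|\check B\|_1-\|B^*\|_1\big)\le\tfrac12Q(\Delta^\dagger)+2\mu\|\Delta^\dagger\|_1 .
$$
The sparsity of $B^*$ gives $\|\check B\|_1-\|B^*\|_1\ge\|\check\Delta\|_1-2\sqrt s\|\check\Delta\|_2$. Together with (S11), this yields
$$
\tfrac\kappa4\|\check\Delta\|_2^2\le2\mu\sqrt s\,\|\check\Delta\|_2+Cs(\lambda_t^2+\mu\lambda_t)/\kappa .
$$
Solving this quadratic inequality gives $\|\check\Delta\|_2\le C\kappa^{-1}\sqrt s\,(\lambda_t+\mu)$. ∎
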